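\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reg}{\textnormal{\textsc{Regular}}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}

\begin{document}

\title{Approximating Explanations for the Regular Constraint: A Factor $|Q|^{1-o(1)}$ Is Necessary under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Explanations for \Reg}
\institute{}
\maketitle

\begin{abstract}
Zhu and Yang showed that explanations for the \Reg\ constraint are label cuts in the unfolded automaton, that minimum explanations are NP-hard to find, and that they can be computed in $4^q$ times polynomial time for a DFA with $q$ states.
We determine, under standard complexity assumptions, the exponent of the best ratio achievable in polynomial time.
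Projecting a minimum edge cut to domain literals gives ratio $q$, and we prove that this baseline is nearly optimal.
Unless NP has quasi-polynomial algorithms, ratio $q/2^{(\log q)^{\varepsilon}}$ is unattainable for every $\varepsilon>0$.
Under the Exponential Time Hypothesis (ETH), so is ratio $q/2^{C(\log\log q)^3}$ for some constant $C$.
Also under ETH, an extra factor $2^{q^{\tau}}$ in the running time, with $0<\tau<1$, does not allow ratio $q^{1-\tau-\varepsilon}$.
The bounds hold with unit weights, domains of at most two values, and a five-letter alphabet.
They also hold for minimum sufficient reasons in OBDDs of width $q$.
The reductions are deterministic and rest on a product of instances in which the gap grows almost as fast as the number of states.
\end{abstract}

\section{Introduction}

A lazy clause generation solver builds its learned clauses from the reasons that propagators give for their deletions \cite{osc}.
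For the \Reg\ constraint \cite{pesant}, a reason is a set of earlier value removals that together exclude every accepted word using the deleted value.
One deletion can have reasons of very different lengths, and the propagator has little time to choose among them.

Zhu and Yang \cite{zy} identified these reasons with label cuts in the layered unfolding of the automaton.
They proved that finding a minimum one is NP-hard and gave an exact dynamic program whose running time is exponential only in the number $q=|Q|$ of states.
For larger automata they recommend greedy deletion, which is close to optimal on their benchmark.
One of their baselines ignores the sharing of labels and computes an ordinary minimum edge cut.

This leaves open how short an explanation can be guaranteed once $4^q$ is too large.
A literal labels at most $q$ edges, so the edge-cut baseline is within a factor $q$ of the optimum.
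One might expect an algorithm that accounts for shared labels to do much better, with ratio $\sqrt q$ or even $\log q$.

We prove that, under standard assumptions, it cannot.
Unless NP has quasi-polynomial algorithms, no polynomial algorithm improves on the ratio $q$ by a factor $2^{(\log q)^{\varepsilon}}$, for any $\varepsilon>0$.
In particular, none has ratio $q^{1-\varepsilon}$.
Under ETH the possible improvement shrinks to $2^{O((\log\log q)^3)}$.
Under ETH we also bound the algorithms that lie between the edge cut and the dynamic program: for $0<\tau<1$, an extra time factor $2^{q^\tau}$ cannot improve the ratio by a factor $q^{\tau+\varepsilon}$.

The proof amplifies a gap by substituting one instance into the labels of another.
Substitution multiplies the optima. If it also multiplied the numbers of states, the exponent of the gap would never improve.
In a layered automaton, however, only one label is being read at a time, so the states that evaluate the inner instance can be reused for the next label.
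If every outer label has at most $g$ edges, the outer states are paid for additively and the inner states are multiplied only by $g$.
We construct outer instances whose gap is $g/(\log g)^{O(1)}$, so each substitution multiplies the gap and the state count by almost the same amount.

All results concern the worst case. They are consistent with the good average behavior reported in \cite{zy}.

\section{Background and Related Work}

\paragraph{Explanations for \Reg.}
An instance consists of a DFA with state set $Q$, variables $X_1,\ldots,X_n$ with initial domains $D_i^0$ and current domains $D_i\subseteq D_i^0$, and a target deletion $X_k\ne a$ entailed by the current domains.
An \emph{explanation} is a set $E$ of literals $X_i\ne v$, with $v\in D_i^0\setminus D_i$, such that no accepted word in $D_1^0\times\cdots\times D_n^0$ satisfies both $E$ and $X_k=a$.
Literals have positive weights.
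We write $q=|Q|$ and let $N$ be the encoding length of the instance.
An algorithm has \emph{ratio} $\rho(q)$ if, for all sufficiently large $q$, it returns an explanation of weight at most $\rho(q)$ times the minimum.
Algorithms are deterministic, and logarithms are in base two.

\paragraph{Label cuts.}
In a digraph with labeled edges, a \emph{label cut} is a set of labels whose edges meet every $s$--$t$ path.
Explanations are exactly the label cuts, using removed values only, of the unfolding conditioned on $X_k=a$ \cite[Theorem~1]{zy}.
For general graphs with $m$ edges and $v$ vertices, ratios $O(\sqrt m)$ and $O(v^{2/3})$ are achievable \cite{zctz,zhang}, and a ratio $2^{(\log N)^{1-o(1)}}$ is NP-hard \cite{coudert,zctz}.
That lower bound is subpolynomial in the size of the graph and allows a label to occur anywhere.
Zhang and Fu \cite{zf} study the problem by path length and label frequency.
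Our base gadget is a variant of the series-parallel reduction from Label Cover in \cite{zctz}.

\paragraph{Diagram and automaton explanations.}
Explanations for BDD and MDD propagators were developed in \cite{subbarayan,gange}.
For classifiers the analogous objects are called sufficient reasons, and minimum ones are NP-hard to find already for decision trees \cite{barcelo}.
Cuartas Granada et al.\ \cite{cis} compute inclusion-minimal explanations for the decisions of automata.
We know of no published lower bound on the ratio that is polynomial in the number of states.

\paragraph{Degree versus gap.}
Manurangsi \cite{manurangsi} proved, by random sampling, that Min-Rep with degree $O(g\log g)$ is hard to approximate within $g$ under randomized reductions.
Proposition~\ref{prop:base} below is a deterministic counterpart for label cuts, and the idea of making the gap match the degree is his.
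We replace sampling by copies of variables connected through expanders, in the tradition of \cite{py}.

\paragraph{Substitution.}
Amplification by substituting an instance into itself is known for monotone circuits \cite{abmp} and labeled paths \cite{hms}.
What we add is a layered form of substitution whose cost in states is governed by label frequency.
Our trade-off between time and ratio has the same shape as the one for independent set in \cite{cln}.

\paragraph{Projection games.}
A \emph{projection game} is a bipartite multigraph with a set of answers for each side and, for each edge $e=xy$ with $x$ on the left, a map $\pi_e$ from left answers to right answers.
An assignment of answers to vertices satisfies $e$ if $\pi_e$ maps the answer of $x$ to that of $y$.
The \emph{value} is the largest fraction of edges satisfied by one assignment.
We use two published reductions from a 3-CNF formula with $\nu$ clauses.
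Both give a game of value 1 when the formula is satisfiable.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For every integer $j\ge1$, a game can be built in time $\nu^{O(j)}$ whose value is at most $2^{-j}$ when the formula is unsatisfiable \cite{almss,raz}.
\item For every constant $\eta>0$, a game with $\nu^{1+o(1)}$ edges and a constant number of answers can be built in polynomial time whose value is at most $\eta$ when the formula is unsatisfiable \cite{mr}.
\end{enumerate}

\paragraph{Complexity assumptions.}
$\QP$ is deterministic quasi-polynomial time, that is, time $2^{(\log N)^{O(1)}}$.
By sparsification, ETH implies that 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ \cite{ipz}.
In particular, it implies $\NP\not\subseteq\QP$.

\section{Explanations as Blocking Sets}

\subsection{Jump programs}

The reductions use a restricted kind of unfolding, in which each layer offers a choice between staying in place and making one jump.

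\begin{definition}[Jump program]
A \emph{program} $P$ has a set $R$ of registers, containing distinct registers $s$ and $t$, and steps $(f_i,Z_i)$ for $i=1,\ldots,n$.
Here $f_i$ is a partial map from $R\setminus\{t\}$ to $R\setminus\{s\}$, and $Z_i\subseteq R\setminus\{s,t\}$ is the set of registers cleared by the step.
The \emph{width} of $P$ is $|R|$, and its \emph{length} is $n$.
\end{definition}

\begin{definition}[Blocking set]
For $E\subseteq\{1,\ldots,n\}$, an \emph{$E$-run} is a sequence of registers $s=r_0,r_1,\ldots,r_n$ such that, for every $i\ge1$, we have $r_i\notin Z_i$ and
\[
r_i=r_{i-1}\qquad\text{or}\qquad\bigl(i\notin E\text{ and }r_i=f_i(r_{i-1})\bigr).
\]
The set $E$ \emph{blocks} $P$ if no $E$-run ends in $t$.
The least size of a blocking set is $\opt(P)$.
\end{definition}

The set of all steps always blocks $P$.
Adding unused registers does not change the blocking sets, and neither does setting $Z_n=R\setminus\{s,t\}$.

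\begin{lemma}
\label{lem:regular}
A program $P$ of width $w$ can be converted in polynomial time into a \Reg\ explanation instance with $2w+1$ states whose minimum explanation has size $\opt(P)$.
The instance has unit weights, five letters, and initial domains of size at most two.
Its DFA depends only on $w$.
\end{lemma}

\begin{proof}
The states are the registers $r\in R$, copies $\bar r$ of them, and a state $\bot$.
The initial state is $s$, and $t$ is the only accepting state.
The letter $0$ acts as the identity.
The letter $1$ sends each $r\in R$ to $\bar r$ and every other state to $\bot$.
The remaining three letters act as a cyclic permutation of all states, a transposition of two states adjacent on that cycle, and a map that merges one state into another and fixes the rest.

These three letters spell any map on the states, by a word computable in polynomial time.
Indeed, the first two spell every permutation, and conjugates of the third merge any chosen state into any other.
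To spell a map, merge each of its fibers into one representative and then permute.

Prefix $P$ with a step $0$ that has $f_0=\{s\mapsto t\}$ and $Z_0=\emptyset$.
For each step $i\ge0$, create a variable $Y_i$ with initial domain $\{0,1\}$.
Follow it by variables with singleton initial domains that spell the map
\[
r\mapsto r,\qquad \bar r\mapsto f_i(r),\qquad \bot\mapsto\bot,
\]
where an image that is undefined or lies in $Z_i$ is replaced by $\bot$.
The only removed values are the values $1$ of $Y_1,\ldots,Y_n$, and the target is $Y_0\ne0$.
Under the current domains, $Y_0=1$ leads to acceptance and $Y_0=0$ does not, so this is a proper propagation event.

The accepted words with $Y_0=0$ and with $Y_i\ne1$ for all $i\in E$ trace exactly the $E$-runs that end in $t$.
Hence explanations correspond to blocking sets.
\qed
\end{proof}

\subsection{A product that reuses states}

Call a program \emph{$g$-sparse} if, for every step $i$, the set $Z_i$ is empty, the domain of $f_i$ has at most $g$ elements, and the image of $f_i$ is disjoint from its domain.

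\begin{theorem}[Product]
\label{thm:product}
Let $P$ be a $g$-sparse program of width $w$ and length $n$, and let $P'$ be any program of width $w'$ and length $n'$.
One can build, in time polynomial in these parameters, a program $P\circ P'$ of width at most $w+gw'$ and length $nn'$ with
\[
\opt(P\circ P')=\opt(P)\,\opt(P').
\]
\end{theorem}

\begin{proof}
Mark the components of $P'$ with primes, put $W=R'\setminus\{s',t'\}$, and assume $Z'_{n'}=W$.
The product has the registers $R$ of $P$, with the same $s$ and $t$, and $g$ workspaces $\{j\}\times W$ for $j=1,\ldots,g$.

Step $i$ of $P$ is replaced by a block of steps $(i,1),\ldots,(i,n')$.
Let $u_1,\ldots,u_l$, with $l\le g$, be the domain of $f_i$.
For $j\le l$, embed $R'$ by
\[
\iota_j(s')=u_j,\qquad \iota_j(t')=f_i(u_j),\qquad \iota_j(z)=(j,z)\quad(z\in W).
\]
Step $(i,h)$ maps $\iota_j(z)$ to $\iota_j(f'_h(z))$ for all $j\le l$ and all $z$ in the domain of $f'_h$.
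It clears $\{1,\ldots,g\}\times Z'_h$.
The map is well defined, because the $u_j$ are distinct and $t'$ is not in the domain of $f'_h$.
It neither leaves $t$ nor enters $s$, because $f_i$ does neither and $f'_h$ never enters $s'$.

Fix a set $E$ of steps of the product, and let $E_i=\{h:(i,h)\in E\}$.
The last step of each block clears all workspaces, so every $E$-run is in $R$ between blocks.
A run that enters block $i$ outside $\{u_1,\ldots,u_l\}$ cannot move during the block.
A run that enters at $u_j$ follows the image under $\iota_j$ of an $E_i$-run of $P'$, and every such image is available.
Here we use that $f_i(u_j)$ is not in the domain of $f_i$, so a run that reaches it stays there until the block ends.

Thus a run entering at $u_j$ can always finish the block at $u_j$, can finish at $f_i(u_j)$ exactly when $E_i$ does not block $P'$, and can finish nowhere else.
It follows that $E$ blocks $P\circ P'$ if and only if $\{i:E_i\text{ blocks }P'\}$ blocks $P$.
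Since $|E|=\sum_i|E_i|$, the minimum size of such a set is $\opt(P)\opt(P')$.
\qed
\end{proof}

\section{Approximation}

\subsection{The edge cut and its near-optimality}

The upper bound is the usual frequency argument for label cuts.

\begin{proposition}
\label{prop:edge}
An explanation of weight at most $q$ times the minimum can be found with one minimum edge cut computation.
\end{proposition}

\begin{proof}
In the conditioned unfolding, give each edge labeled by a removed value the weight of its literal, and give all other edges infinite capacity.
Each literal labels at most $q$ edges, so the edges of an optimal explanation form a cut of capacity at most $q$ times its weight.
The literals on a minimum edge cut form an explanation whose weight is at most the capacity of that cut.
\qed
\end{proof}

Inclusion-minimality alone gives no bound in terms of $q$.
Take registers $s,z,t$, let step 1 jump from $s$ to $z$, and let steps $2,\ldots,n$ jump from $z$ to $t$.
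Both $\{1\}$ and $\{2,\ldots,n\}$ are minimal blocking sets.
Greedy deletion started from the projected edge cut, on the other hand, is both minimal and within a factor $q$.

\begin{theorem}[Main theorem]
\label{thm:main}
The following hold for minimum \Reg\ explanations, even with unit weights, five letters, and initial domains of size at most two.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If $\NP\not\subseteq\QP$, then for every $\varepsilon>0$, no quasi-polynomial algorithm has ratio $q/2^{(\log q)^{\varepsilon}}$.
\item There is a constant $C$ such that, under ETH, no polynomial algorithm has ratio $q/2^{C(\log\log q)^3}$.
\item Under ETH, for all constants $0<\tau<1$ and $\varepsilon>0$, no algorithm running in time $2^{q^{\tau}}N^{O(1)}$ has ratio $q^{1-\tau-\varepsilon}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:base} constructs the outer programs for Theorem~\ref{thm:product}, and Section~\ref{sec:amplify} multiplies them.

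\subsection{Sparse programs with a large gap}
\label{sec:base}

Throughout this subsection, $g\ge8$ is a power of $8$ and $d=g^{400}$.

\begin{proposition}
\label{prop:base}
There is an absolute constant $c$ with the following property.
Given $g$ and a projection game with $m$ edges and at most $A$ answers per side, one can compute in time $(gmA)^{O(1)}$ a number $B>0$ and a $g$-sparse program $P$ of width at most $2+dmA$ such that:
\begin{itemize}
\item if the game has value 1, then $\opt(P)\le B$;
\item if the game has value at most $g^{-801}$, then $\opt(P)\ge B\,(g+1)/(\log g)^c$.
\end{itemize}
\end{proposition}

The proof uses two lemmas.
The first distributes the edges at a vertex of the game among copies of that vertex.
All edges together use few copies, but a small set of edges uses at least one copy per edge.
It is derived from known explicit expanders in Appendix~\ref{app:copies}.

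\begin{lemma}
\label{lem:copies}
There is an absolute constant $c_0$ such that, for every $\Delta\ge d$, one can construct in time $\Delta^{O(1)}$ a set $C$ and subsets $\Gamma(1),\ldots,\Gamma(\Delta)$ of $C$ with the following properties:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*,widest=iii]
\item $|C|\le(\log g)^{c_0}\Delta/g$;
\item each element of $C$ lies in at most $g$ of the subsets;
\item $\bigl|\bigcup_{e\in T}\Gamma(e)\bigr|\ge|T|$ whenever $|T|\le\Delta/d$.
\end{enumerate}
\end{lemma}

The second lemma confines every label to one layer without increasing its number of edges.

\begin{lemma}
\label{lem:unroll}
Let $H$ be a labeled digraph on $v$ vertices with no edge entering $s$ or leaving $t$.
Suppose that each label has at most $g$ edges, that these edges have distinct tails, and that none of their tails is one of their heads.
If the minimum label cut has size $\mu$, then a $g$-sparse program $P$ of width $v$ with $v\mu\le\opt(P)\le2v\mu$ can be built in polynomial time.
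\end{lemma}

\begin{proof}
The registers are the vertices of $H$.
The program has $2v$ rounds, and each round has one step for every label.
That step maps the tail of each edge with the label to its head, and clears nothing.
The program is $g$-sparse.
Taking a minimum label cut in every round blocks it, so $\opt(P)\le2v\mu$.

Now let $E$ block $P$.
The set of registers that an $E$-run can occupy only grows with time, contains $s$, and never contains $t$.
It therefore grows in fewer than $v$ rounds.
In each of the other rounds it is a fixed set $S$, so every label on an edge leaving $S$ has its step of that round in $E$.
These labels form a label cut.
Hence $|E|\ge v\mu$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:base}]
\textbf{Construction.}
Discard isolated vertices and replace each edge of the game by $d$ parallel edges.
The value is unchanged, there are $m'=dm$ edges, and every degree is a positive multiple of $d$.
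Apply Lemma~\ref{lem:copies} to the edges at each vertex $x$, obtaining a set $C_x$ and subsets $\Gamma_x(e)$.
These subsets are nonempty by (iii).

The digraph $H$ has a private label for every game edge, and a label $(x,a,\gamma)$ for every game vertex $x$, answer $a$ for $x$, and $\gamma\in C_x$.
It consists of one gadget per game edge $e=xy$, and the gadgets share only $s$ and $t$.
To build the gadget, list the left answers as $a_1,\ldots,a_p$ so that each fiber of $\pi_e$ is consecutive.
Take new vertices $z_0,\ldots,z_{p-1}$, put $z_p=t$, and add:
\begin{itemize}
\item an edge $s\to z_0$ with the private label of $e$;
\item for each $i$ and each $\gamma\in\Gamma_x(e)$, an edge $z_{i-1}\to z_i$ labeled $(x,a_i,\gamma)$;
\item for each nonempty fiber $\pi_e^{-1}(b)=\{a_i,\ldots,a_j\}$ and each $\gamma\in\Gamma_y(e)$, an edge $z_{i-1}\to z_j$ labeled $(y,b,\gamma)$.
\end{itemize}
The digraph has $v\le2+m'A$ vertices.
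A label occurs at most once in each gadget and, by (ii), in at most $g$ gadgets.
Only edges with private labels leave $s$.
Thus $H$ satisfies the hypotheses of Lemma~\ref{lem:unroll}; let $P$ be the resulting program.

For a set $E$ of labels, let $T(x,a)$ be the set of game edges $e$ at $x$ such that $(x,a,\gamma)\in E$ for all $\gamma\in\Gamma_x(e)$.
A path through the gadget of $e=xy$ must cross every fiber, either by one edge of the third kind or by a chain of edges of the second kind.
So $E$ cuts this gadget if and only if it contains the private label of $e$, or
\begin{equation}
\label{eq:cut}
e\in T(x,a)\cap T(y,\pi_e(a))\quad\text{for some answer }a.
\end{equation}

\textbf{Completeness.}
Suppose the answers $(a_x)$ satisfy every edge.
The labels $(x,a_x,\gamma)$, for all $x$ and all $\gamma\in C_x$, cut every gadget by \eqref{eq:cut}.
By (i),
\[
\mu\le\sum_x|C_x|\le 2m'(\log g)^{c_0}/g .
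\]

\textbf{Soundness.}
Suppose $E$ is a label cut with $|E|\le m'/2$.
By (iii), for every pair $(x,a)$, the set $E$ contains at least
\begin{equation}
\label{eq:pay}
\min\bigl\{|T(x,a)|,\ \deg(x)/d\bigr\}
\end{equation}
labels of the form $(x,a,\gamma)$.
Call $(x,a)$ \emph{heavy} if $|T(x,a)|>\deg(x)/d$, and \emph{light} otherwise.
By \eqref{eq:pay}, at most $|E|$ game edges either have their private label in $E$ or lie in $T(x,a)$ for a light pair.
Hence at least $m'/2$ edges satisfy \eqref{eq:cut} with two heavy pairs.

Let $h_x$ be the number of heavy pairs at $x$.
By \eqref{eq:pay} again,
\[
\sum_{e=xy}(h_x+h_y)=\sum_x h_x\deg(x)\le d|E|\le dm'/2 .
\]
So at most $m'/4$ edges have $h_x+h_y>2d$.
At least $m'/4$ edges therefore satisfy \eqref{eq:cut} with two heavy pairs and have $h_xh_y\le d^2$.
Give each vertex an independent, uniformly random heavy answer, or an arbitrary answer if it has none.
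Each of these edges is satisfied with probability at least $1/d^2$.
The value of the game is then at least $1/(4d^2)>g^{-801}$.
Consequently, value at most $g^{-801}$ implies $\mu>m'/2$.

\textbf{The gap.}
Put $B=4vm'(\log g)^{c_0}/g$.
By Lemma~\ref{lem:unroll}, value 1 gives $\opt(P)\le B$.
Value at most $g^{-801}$ gives
\[
\opt(P)\ge\frac{vm'}{2}=\frac{Bg}{8(\log g)^{c_0}}\ge\frac{B(g+1)}{(\log g)^{c_0+2}},
\]
because $g\ge8$.
Take $c=c_0+2$.
\qed
\end{proof}

\subsection{Amplification}
\label{sec:amplify}

We say that a reduction from formulas to programs has \emph{gap} $G$ if it also outputs a number $B>0$ such that the optimum is at most $B$ for satisfiable formulas and at least $GB$ for unsatisfiable ones.
An algorithm with ratio less than $G$ then decides satisfiability.
By Theorem~\ref{thm:product}, gaps multiply under products.

Every product loses a factor $(\log g)^c$ in the gap relative to the width.
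To use few products, we always take the outer program about as wide as the inner one.

\begin{proposition}
\label{prop:gap}
Let $\nu$ be sufficiently large and let $L\ge(\log\nu)^2$ be an integer.
Formulas with $\nu$ clauses can be reduced in time $\nu^{O(L)}$ to programs of width $w\ge2^L$ with gap
\[
w\big/2^{O(\log\nu\,(\log L)^2)} .
\]
\end{proposition}

\begin{proof}
Combine (G1) with Proposition~\ref{prop:base} for $g=8^j$.
For every $j\ge1$, this gives in time $\nu^{O(j)}$ a $g$-sparse program $P_j$ with gap $(g+1)/(\log g)^c$.
Its width and length are at most $\nu^{\kappa j}$ for an absolute integer constant $\kappa\ge3$.

Let $M_0$ be the program whose only step jumps from $s$ to $t$, so that $\opt(M_0)=1$, and let $w_0=\nu^{\kappa}$.
While $w_i<2^L$, define
\[
j_i=\Bigl\lfloor\frac{\log w_i}{\kappa\log\nu}\Bigr\rfloor,\quad
g_i=8^{j_i},\quad
M_{i+1}=P_{j_i}\circ M_i,\quad
w_{i+1}=(g_i+1)w_i .
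\]
We have $j_i\ge1$, and $P_{j_i}$ has width at most $\nu^{\kappa j_i}\le w_i$.
By Theorem~\ref{thm:product} and induction, $M_i$ has width at most $w_i$.
Let $\ell$ be the first index with $w_\ell\ge2^L$.
The output is $M_\ell$, padded to width $w=w_\ell$.

Since $3\lfloor y\rfloor\ge y$ for $y\ge1$,
\[
\log w_{i+1}\ge\log w_i+3j_i\ge\Bigl(1+\frac{1}{\kappa\log\nu}\Bigr)\log w_i .
\]
Hence $\ell=O(\log\nu\log L)$.
For $i<\ell$ we also have $g_i\le w_i<2^L$, so $\log w\le2L+1$.
It follows that $\sum_i j_i\le\frac13\log w=O(L)$.
The length of $M_\ell$ is at most $\prod_i\nu^{\kappa j_i}=\nu^{O(L)}$, and the construction time obeys a bound of the same form.

Finally, the gap is
\[
\prod_{i<\ell}\frac{g_i+1}{(\log g_i)^c}\ \ge\ \frac{w}{\nu^{\kappa}L^{c\ell}}\ =\ \frac{w}{2^{O(\log\nu\,(\log L)^2)}} ,
\]
as claimed.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In each part we convert the final program by Lemma~\ref{lem:regular}, so $w\le q\le3w$.
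We assume throughout that $\nu$ is sufficiently large.

\textbf{Part (a).}
We may assume $\varepsilon\le1$.
Apply Proposition~\ref{prop:gap} with $L=\lceil(\log\nu)^{2/\varepsilon}\rceil$.
The reduction takes quasi-polynomial time, and its gap is at least
\[
q\big/2^{O(\log\nu\,(\log\log\nu)^2)} .
\]
Since $(\log q)^{\varepsilon}\ge L^{\varepsilon}\ge(\log\nu)^2$, the gap exceeds $q/2^{(\log q)^{\varepsilon}}$.
A quasi-polynomial algorithm with that ratio would put 3-SAT in $\QP$.

\textbf{Part (b).}
Take $L=\lceil\sqrt\nu\,\rceil$.
Then $\log\nu\le2\log L\le2\log\log q$, so the gap exceeds $q/2^{C(\log\log q)^3}$ for an absolute constant $C$.
A polynomial algorithm with that ratio would decide the formula in time $2^{O(\sqrt\nu\log\nu)}$, contradicting ETH.

\textbf{Part (c).}
We may assume $\varepsilon<1-\tau$.
Fix a power $g$ of $8$ with $(\log g)^c\le(g+1)^{\varepsilon/3}$, and put $\beta=\tau+\varepsilon/3<1$.
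By (G2) and Proposition~\ref{prop:base}, we obtain a $g$-sparse program $P$ of polynomial length with gap $(g+1)^{1-\varepsilon/3}$.
Its width is at most some $v$ with $\nu\le v\le\nu^{1+o(1)}$.

Let $\ell$ be the least integer with $w:=v(g+1)^{\ell}\ge v^{1/\beta}$.
Then $\ell=O(\log\nu)$ and $w=O(v^{1/\beta})$.
Starting from the one-step program $M_0$, form $M_{i+1}=P\circ M_i$ for $i<\ell$.
The program $M_\ell$ has length $2^{O((\log\nu)^2)}$ and width at most $w$; pad it to width $w$.
Since $v\le w^{\beta}$, its gap is
\[
(w/v)^{1-\varepsilon/3}\ \ge\ w^{1-\beta-\varepsilon/3}\ =\ w^{1-\tau-2\varepsilon/3}\ >\ q^{1-\tau-\varepsilon}.
\]
Moreover, $q^{\tau}=O(v^{\tau/\beta})=o(\nu)$, because $\tau<\beta$.
The assumed algorithm would decide the formula in time $2^{o(\nu)}$, contradicting ETH.
\qed
\end{proof}

\paragraph{Other literals.}
No variable in the hard instances has more than two values.
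Every nontrivial equality or bound literal on such a variable is equivalent to a disequality, so allowing these literals does not affect Theorem~\ref{thm:main}.

\paragraph{Decision diagrams.}
A \emph{sufficient reason} for a Boolean function at an input is a set of variables whose values at that input determine the output.
Consider layered OBDDs, not necessarily reduced, whose \emph{width} is the largest number of nodes in a layer.

\begin{corollary}
Minimum sufficient reasons in OBDDs of width $q$ can be approximated within $q$ in polynomial time.
The three lower bounds of Theorem~\ref{thm:main} hold for this problem under the same assumptions.
\end{corollary}

\begin{proof}
For the upper bound, label each edge that disagrees with the input by its variable.
Sufficient reasons are the label cuts that separate the root from the opposite output, so the proof of Proposition~\ref{prop:edge} applies.

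For the lower bounds, read a program of width $w$ as an OBDD of width $w+1$.
Each layer has one node per register and one dead node.
At step $i$, bit $0$ stays and bit $1$ applies $f_i$; undefined and cleared results go to the dead node.
The OBDD accepts at $t$.
Its sufficient reasons at the all-zero input are exactly the blocking sets.
Since $w\le w+1\le3w$, the proof of Theorem~\ref{thm:main} is unchanged.
\qed
\end{proof}

\section{Conclusion}

Unless $\NP\subseteq\QP$, the best polynomial-time ratio for \Reg\ explanations has exponent one in the number of states.
An edge cut followed by greedy deletion attains that exponent and returns an inclusion-minimal reason.
Under ETH, the exponential dependence in Zhu and Yang's dynamic program is also close to necessary for approximation: ratio $q^{o(1)}$ is impossible in time $2^{q^\tau}N^{O(1)}$ for every $\tau<1$.

Two questions remain.
Our reductions take superpolynomial time, so we do not exclude ratio $q^{1-\varepsilon}$ under $\mathrm{P}\ne\NP$ alone.
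Also, part (c) of Theorem~\ref{thm:main} is matched only at its two ends, by the edge cut and the dynamic program.
We do not know whether ratio $q^{1-\tau+o(1)}$ is achievable in time $2^{q^{\tau}}N^{O(1)}$ for intermediate $\tau$.

\appendix
\section{Full Proof of Lemma~\ref{lem:copies}}
\label{app:copies}

We place a small unbalanced expander at each vertex of a spectral expander, a method of composition used by Alon and Capalbo \cite{ac}.
The two ingredients are as follows.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item For every perfect square $p$, one can construct in time $p^{O(1)}$ an 8-regular multigraph on $p$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ \cite{gg}; see \cite[Section~8]{hlw}.
\item For $2\le K\le d$, one can construct in time $d^{O(1)}$ a bipartite graph with $d$ left vertices, left degree $D\le(2\log d)^{O(1)}$, and at most $D^2K^{21/20}$ right vertices, in which every set $T$ of at most $K$ left vertices has at least $|T|$ neighbors. This is a weakening of the expander theorem of \cite{guv}, with its parameter $\alpha=1/20$.
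\end{enumerate}

\begin{proof}
\textbf{Construction.}
Recall that $d=g^{400}$ is a power of $8$.
Put $\lambda=d^{19/20}=g^{380}$ and $K=2\lambda$.
Let $p$ be the least perfect square with $pd\ge\Delta$.
Since $\Delta\ge d$, we have $pd\le4\Delta$.

Take the power of degree $d$ of the graph in (E1), and let $F$ be its bipartite double cover.
Since $5\sqrt2<8^{19/20}$, the expander mixing lemma \cite{hlw} bounds the number of edges of $F$ between sets $X$ and $Y$ on opposite sides by
\begin{equation}
\label{eq:mix}
d|X||Y|/p+\lambda\sqrt{|X||Y|}.
\end{equation}
Identify $1,\ldots,\Delta$ with distinct edges of $F$.
Give each of the $2p$ vertices of $F$ its own copy of the graph in (E2), whose left vertices are the $d$ incident edges.
Let $C$ consist of the right vertices of all copies.
Let $\Gamma(e)$ consist of the neighbors of $e$ in the copies at its two endpoints.

\textbf{Expansion.}
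We claim that for every nonempty set $T$ of at most $\Delta/d$ edges, some vertex of $F$ meets at least one and at most $K$ edges of $T$.
Suppose not.
Let $X$ and $Y$ be the sets of endpoints of $T$ on the two sides, and put $z=\sqrt{|X||Y|}$.
Then $|T|>K\max\{|X|,|Y|\}\ge2\lambda z$.
By \eqref{eq:mix}, $2\lambda z<dz^2/p+\lambda z$, so $z>\lambda p/d$.
Hence
\[
|T|>2\lambda^2p/d\ge p\ge\Delta/d,
\]
a contradiction.

Given $T$ with $|T|\le\Delta/d$, repeatedly choose such a vertex, assign to it its remaining edges of $T$, and remove those edges.
Each vertex is chosen at most once and receives at most $K$ edges.
By (E2), its edges have at least as many neighbors in its copy as their number.
The copies are disjoint, which proves (iii).

\textbf{Size and frequency.}
Each copy has at most $D^2(2g^{380})^{21/20}\le3D^2d/g$ right vertices.
Thus $|C|\le6pD^2d/g\le24D^2\Delta/g$.

Split each element that lies in $h>g$ subsets into $\lceil h/g\rceil$ elements, and distribute its memberships so that each new element receives at most $g$.
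This gives (ii) and preserves (iii), because no union becomes smaller.
There are at most $2D\Delta$ memberships, so splitting adds at most $2D\Delta/g$ elements.
In total $|C|\le26D^2\Delta/g$.
Since $D\le(\log g)^{O(1)}$ and $\log g\ge3$, this proves (i) for an absolute integer constant $c_0$.
\qed
\end{proof}

\end{document}
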